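# Optimal Error Bounds for Block-Separable Proximal Cocompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal cocomposition of a convex function $g$ and a linear operator $L$ is a surrogate for $g\circ L$ with an explicit proximity operator. Combettes and Cornejo bounded its uniform error. We study how far this error can be reduced when $L$ and $g$ may both be redesigned, provided that $g$ is a sum or an integral of functions of $k$ variables. For a target $\sum_e|\langle a_e\mid\cdot\rangle|$ in which any three of the vectors $a_e$ are linearly independent, the least error is the value of an explicit finite convex program. For the total variation of a graph of bounded degree, we determine it within factors that depend only on the degree. The error per vertex vanishes as $k$ grows exactly on hyperfinite families. On expanders, blocks of any size below half the dimension gain only a constant factor over scalar blocks. For anisotropic total variations with a triangle-free stencil on a $d$-dimensional torus with $N$ vertices, the least error is asymptotic to $c\gamma Nk^{-2/d}$ as $k\to\infty$ and $k/N\to0$. Here $\gamma$ is the proximal parameter, and $c$ is given by a Bessel zero and the volume of a Löwner ellipsoid.

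**MSC classification.** 35P15, 41A44, 49J53, 49N15, 52B12.

## 1 Introduction

In this paper, $\mathcal H$ and $\mathcal G$ are real Hilbert spaces, $\mathcal H$ is finite-dimensional, and $\gamma>0$ is fixed. We write $\Gamma_0(\mathcal G)$ for the proper lower semicontinuous convex functions on $\mathcal G$, and $g^*$ for the Legendre conjugate of $g$. Let $g\in\Gamma_0(\mathcal G)$ and let $L\colon\mathcal H\to\mathcal G$ be linear with $0<\|L\|\le1$. Their *proximal cocomposition* [6, 7] is

$$L\overset{\gamma}{\blacklozenge}g=(g^*+\gamma\Phi)^*\circ L,\qquad\text{where}\quad\Phi(u)=\tfrac12\big(\|u\|^2-\|L^*u\|^2\big).\tag{1.1}$$

Unlike $g\circ L$, the function $F=L\overset{\gamma}{\blacklozenge}g$ has an explicit proximity operator,

$$\operatorname{prox}_{\gamma F}=\mathrm{Id}-L^*\circ(\mathrm{Id}-\operatorname{prox}_{\gamma g})\circ L.\tag{1.2}$$

Combettes and Cornejo [7, Proposition 3.23(i)] showed that

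$$u\in\partial g(Lx)\quad\Rightarrow\quad0\le g(Lx)-F(x)\le\gamma\Phi(u).\tag{1.3}$$

In particular, the error is at most $\gamma\beta^2/2$ if $g$ is $\beta$-Lipschitzian [7, Proposition 3.24(i)].

A function $f$ has many representations $g\circ L$, and a good surrogate for $f$ might not come from an exact representation at all. We ask how small the error can be made by choosing $(L,g)$. Some restriction is needed, since $(L,g)=(\mathrm{Id},f)$ gives no error and no computational gain. The integral proximal comixtures of [3, 7] suggest one: $\operatorname{prox}_{\gamma g}$ should act independently on small blocks.

**Definition 1.1.** Let $k\ge1$ be an integer. A *cocomposition of block size $k$* is a function $F=L\overset{\gamma}{\blacklozenge}g$ with the following data:

- $\mathcal G=L^2(\Omega,\mu;\mathbb R^k)$ for a complete $\sigma$-finite measure space $(\Omega,\mu)$.
- $L\colon x\mapsto(L_\omega x)_{\omega\in\Omega}$ satisfies $0<\|L\|\le1$.
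- $g\in\Gamma_0(\mathcal G)$ is the integral functional $y\mapsto\int_\Omega g_\omega(y(\omega))\,\mu(d\omega)$ of a normal convex integrand.

For $f\colon\mathcal H\to\mathbb R$, the *least error* $\mathcal E_k(f)$ is the infimum of the numbers $\varepsilon$ such that $0\le f-F\le\varepsilon$ on $\mathcal H$ for some such $F$.

Constants can be added to $g$, so $\mathcal E_k(f)$ is twice the uniform distance from $f$ to this class. The number of blocks is unlimited, and the operators $L_\omega$ need not be sparse or local. The class contains the integral proximal comixtures of functions of at most $k$ variables, and it covers proximal block shrinkage in any Parseval frame.

The earlier estimates known to us are upper bounds for particular constructions. They concern the proximal average [1, 18], comixtures [7, 8], and redundant Haar shrinkage as a substitute for total variation [4, 13]. For the last of these, on a $d$-dimensional periodic grid with $N$ vertices, (1.3) gives the bound $2d^2\gamma N$. We prove lower bounds over the whole class, together with matching constructions.

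- For $f=\sum_e|\langle a_e\mid\cdot\rangle|$, with any three of the $a_e$ linearly independent, $\mathcal E_k(f)$ is the value of a finite convex program (Theorem 3.5). As a consequence, Haar shrinkage is exactly optimal for $k=1$ on periodic grids of even side.
- For graphs of bounded degree, the least error for total variation is comparable to the least Dirichlet energy of a partition of unity (Theorem 4.3). On expanders, it keeps the same order for all $k$ below half the dimension.
- For triangle-free stencils on periodic grids, we find its exact asymptotics as $k\to\infty$ and $k/N\to0$ (Theorem 4.8). For the usual anisotropic total variation of images, it is asymptotic to $2\pi j^2\gamma N/k$, where $j\approx2.405$ is the first zero of the Bessel function $J_0$. Proximal averages of functions that separate along orthogonal blocks cannot go below the order $\gamma N/\sqrt k$ (Proposition 4.6).

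Section 2 collects the tools. Section 3 describes the structure of cocompositions that approximate a seminorm. Section 4 applies it to total variation.

## 2 Notation and background

Let $(a_e)_{e\in E}$ be a nonempty finite family of nonzero vectors in $\mathcal H$. We associate with it

$$f=\sum_{e\in E}|\langle a_e\mid\cdot\rangle|\qquad\text{and}\qquad Z=\partial f(0)=\sum_{e\in E}[-a_e,a_e].\tag{2.1}$$

Let $J\subset E$. We call $J$ a *flat* if $\operatorname{span}\{a_e\}_{e\in J}$ contains no $a_e$ with $e\notin J$. We call it *3-independent* if every subfamily of $(a_e)_{e\in J}$ with at most three members is linearly independent. The set $\Sigma_J$ consists of those $s\in\{-1,1\}^J$ for which some $x$ satisfies $s_e\langle a_e\mid x\rangle>0$ for all $e\in J$, and $\Sigma=\Sigma_E$. Two elements of $\Sigma_J$ are *neighbors* if they differ in exactly one entry.

Standard basis vectors are written $\mathbf 1_e$ or $\mathbf 1_v$, and $A^\dagger$ is the pseudoinverse of $A$. Complexified scalar products are linear in the first argument.

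**Lemma 2.1.** *Let $F=L\overset{\gamma}{\blacklozenge}g$ be as in Definition 1.1. Then:*

1. *$F\in\Gamma_0(\mathcal H)$ and $F^*(\xi)=\inf\{g^*(u)+\gamma\Phi(u)\mid L^*u=\xi\}$. The infimum is attained when it is finite.*
2. *If $u,u'\in\operatorname{dom}g^*$ and $B\subset\Omega$ is measurable, then $1_Bu+1_{\Omega\setminus B}u'\in\operatorname{dom}g^*$.*

*Proof.* (1): See [7, Propositions 3.2(i) and 3.7].

(2): By [16, Theorem 14.60], $g^*$ is the integral functional of $(g_\omega^*)_{\omega\in\Omega}$. ∎

**Lemma 2.2.** *Let $J$ be a nonempty 3-independent flat. Then:*

1. *There exists $\xi_0$ such that the points $\xi_s=\xi_0+\sum_{e\in J}s_ea_e$, $s\in\Sigma_J$, lie in $Z$, and $[\xi_s,\xi_{s'}]$ is a face of $Z$ whenever $s$ and $s'$ are neighbors.*
2. *Any two elements of $\Sigma_J$ are joined by a chain of neighbors.*
3. *Any two pairs of neighbors that differ in the entry $e$ are joined by a chain of such pairs, each obtained from the previous one by changing one other entry in both members.*

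*Proof.* (1): Choose $x_0$ orthogonal to $a_e$ exactly when $e\in J$, and set $\xi_0=\sum_{e\notin J}\operatorname{sign}\langle a_e\mid x_0\rangle a_e$. If $s$ and $s'$ differ only at $e$, some $x\perp a_e$ realizes their common entries. For small $\delta>0$, the vector $x_0+\delta x$ exposes $[\xi_s,\xi_{s'}]$.

(2): The hyperplanes $a_e^\perp$, $e\in J$, are distinct, so a generic segment crosses them one at a time.

(3): Argue in the same way inside $a_e^\perp$, where the other hyperplanes have distinct traces by 3-independence. ∎

Let $j_d$ be the first positive zero of the Bessel function $J_{d/2-1}$. For a positive definite $d\times d$ matrix $P$, set

$$\mathcal L_P=\{z\in\mathbb R^d\mid\langle z\mid P^{-1}z\rangle\le1\}\qquad\text{and}\qquad\lambda_P=j_d^2(\operatorname{vol}\mathcal L_P)^{2/d}.$$

**Lemma 2.3.** *Let $\psi$ be a Lipschitzian function that vanishes outside a set of measure at most $\nu$. Then:*

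1. *If $\psi$ is compactly supported in $\mathbb R^d$, then $\int\langle\nabla\psi\mid P\nabla\psi\rangle\ge\lambda_P\nu^{-2/d}\int\psi^2$. Equality holds for the first Dirichlet eigenfunction of $-\operatorname{div}P\nabla$ on the dilate of $\mathcal L_P$ of volume $\nu$.*
2. *If $\psi$ is defined on $\mathbb R^d/n\mathbb Z^d$, the inequality holds with the factor $\lambda_P\nu^{-2/d}-C_Pn^{-2}$, where $C_P$ depends only on $P$.*

*Proof.* (1): This is the Faber–Krahn inequality [12, Theorem 3.2.1] after a linear change of variables.

(2): Fix $\zeta\in C_c^\infty(]0,1[^d)$ with $\int\zeta^2=1$. Apply (1) to $n^{-d/2}\zeta((\cdot-\tau)/n)\psi$ and integrate over $\tau\in[0,n]^d$. The cross term vanishes because $\int\zeta\nabla\zeta=0$. ∎

## 3 Block-separable cocompositions

### 3.1 General properties

**Lemma 3.1.** *Let $f$ be a seminorm, and let $F=L\overset{\gamma}{\blacklozenge}g$ be a cocomposition of block size $k$ with $0\le f-F\le\varepsilon$. Then $L^*(\operatorname{dom}g^*)=\partial f(0)$. Moreover, there exists a family $(u^\xi)_{\xi\in\partial f(0)}$ in $\operatorname{dom}g^*$ such that, for all $\xi$ and $\xi'$,*

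$$L^*u^\xi=\xi\qquad\text{and}\qquad\gamma\Phi\big((u^\xi-u^{\xi'})/2\big)\le\varepsilon.\tag{3.1}$$

*Proof.* By conjugation, $\operatorname{dom}F^*=\partial f(0)$ and $0\le F^*\le\varepsilon$ on this set. Lemma 2.1(1) gives the first claim and a minimizer $u^\xi$ for each $\xi$. Set $\bar u=(u^\xi+u^{\xi'})/2$. Since $g^*$ is convex and $\Phi$ is quadratic,

$$\varepsilon\ge\frac{F^*(\xi)+F^*(\xi')}2\ge g^*(\bar u)+\gamma\Phi(\bar u)+\gamma\Phi\big((u^\xi-u^{\xi'})/2\big).$$

Finally, $g^*(\bar u)+\gamma\Phi(\bar u)\ge F^*(L^*\bar u)\ge0$. ∎

For a seminorm, nothing is lost by using exact representations and estimating their error by (1.3).

**Proposition 3.2.** *In the setting of Lemma 3.1, there exists an integral functional $\bar g\in\Gamma_0(\mathcal G)$, with even positively homogeneous integrands, such that $\bar g\circ L=f$ and, for every $x$ in a dense set, some $u\in\partial\bar g(Lx)$ satisfies $\gamma\Phi(u)\le\varepsilon$. In particular, $0\le f-L\overset{\gamma}{\blacklozenge}\bar g\le\varepsilon$.*

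*Proof.* Let $(x_i)$ be a dense sequence in $\mathcal H$ and let $\xi_i\in\partial f(x_i)$. Set

$$u_i=(u^{\xi_i}-u^{-\xi_i})/2\qquad\text{and}\qquad\bar g_\omega=\sup_i|\langle u_i(\omega)\mid\cdot\rangle|.$$

This is a normal integrand, and $\bar g\in\Gamma_0(\mathcal G)$ by Fatou's lemma. Fix $x$ and $m$. Partitioning $\Omega$ according to a maximizing index and sign, we obtain from Lemma 2.1(2) vectors $u,u'\in\operatorname{dom}g^*$ with

$$\int_\Omega\max_{i\le m}|\langle u_i(\omega)\mid L_\omega x\rangle|\,\mu(d\omega)=\tfrac12\langle L^*u-L^*u'\mid x\rangle\le f(x).$$

Hence $\bar g\circ L\le f$. On the other hand, $\bar g\ge\langle u_i\mid\cdot\rangle$ and $\langle u_i\mid Lx_i\rangle=f(x_i)$. Thus $\bar g(Lx_i)=f(x_i)$ and $u_i\in\partial\bar g(Lx_i)$. The claims follow from (3.1), (1.3), and the continuity of finite convex functions. ∎

### 3.2 The exact value of the least error

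From now on, $f$ is given by (2.1).

**Definition 3.3.** A *$k$-splitting* of $(a_e)_{e\in J}$ consists of an operator $L$ as in Definition 1.1, vectors $u_e\in\mathcal G$, and measurable functions $w_e\ge0$ such that, for every $e\in J$,

$$\int_\Omega w_e\,d\mu=1\qquad\text{and}\qquad L_\omega^*u_e(\omega)=w_e(\omega)a_e\quad\mu\text{-a.e.}\tag{3.2}$$

Its *cost* is the nonnegative Hermitian form on $\mathbb C^J$ given by

$$Q(s)=\Big\|\sum_es_eu_e\Big\|^2-\Big\|\sum_es_ea_e\Big\|^2.$$

Since $L^*u_e=a_e$, we have $Q(s)=2\Phi(\sum_es_eu_e)$ for real $s$. Also, (3.2) implies that

$$\dim\operatorname{span}\{a_e\mid w_e(\omega)>0\}\le k\quad\mu\text{-a.e.}\tag{3.3}$$

The second part of the next result adapts the classical description of Minkowski summands by edge lengths [17]. See [15] for graphical zonotopes.

**Proposition 3.4.**

1. *Every $k$-splitting of $(a_e)_{e\in E}$ satisfies $\mathcal E_k(f)\le(\gamma/2)\max_\Sigma Q$.*
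2. *Suppose that $0\le f-L\overset{\gamma}{\blacklozenge}g\le\varepsilon$ for a cocomposition of block size $k$, and let $J$ be a nonempty 3-independent flat. Then $(a_e)_{e\in J}$ has a $k$-splitting, with the same operator $L$, such that $(\gamma/2)\max_{\Sigma_J}Q\le\varepsilon$.*

*Proof.* (1): Set $g_\omega=\sum_e|\langle u_e(\omega)\mid\cdot\rangle|$. Then $g$ is continuous and $g\circ L=f$. Given $x$, choose $s\in\Sigma$ with $s_e\langle a_e\mid x\rangle\ge0$ for all $e$, and set $u=\sum_es_eu_e$. Then $g\ge\langle u\mid\cdot\rangle$, with equality at $Lx$. Hence $u\in\partial g(Lx)$ and (1.3) applies.

(2): Take $\xi_s$ from Lemma 2.2 and $u^s=u^{\xi_s}$ from Lemma 3.1. Let $s,s'$ be neighbors with $s'_e=1=-s_e$, and set $\delta(\omega)=L_\omega^*(u^{s'}-u^s)(\omega)$. For every measurable $B$, Lemmas 2.1(2) and 3.1 yield

$$\xi_s+\int_B\delta\,d\mu=L^*(1_Bu^{s'}+1_{\Omega\setminus B}u^s)\in Z.$$

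The points obtained from $B$ and $\Omega\setminus B$ have their midpoint in the face $[\xi_s,\xi_{s'}]$, so both lie in that face. Thus $\int_B\delta\,d\mu\in[0,2a_e]$ for every $B$. It follows that $\delta=2w_ea_e$ a.e., with $w_e\ge0$ and $\int w_e\,d\mu=1$.

The function $w_e$ does not depend on the pair $(s,s')$. Indeed, consider two consecutive pairs in Lemma 2.2(3), and let $e'$ be the entry changed between them. The increments of $L_\omega^*u^s(\omega)$ around these four sign vectors add up to zero. Since $a_e$ and $a_{e'}$ are linearly independent, the two versions of $w_e$ agree a.e.

Summing along a chain of neighbors from $-s$ to $s$ now gives

$$L_\omega^*(u^s-u^{-s})(\omega)=2\sum_{e\in J}s_ew_e(\omega)a_e.$$

Let $\Pi$ act on $\mathcal G$ by projecting pointwise onto $\operatorname{ran}L_\omega$. For each $e$, choose one pair $(s,s')$ as above and set $u_e=\Pi(u^{s'}-u^s)/2$. Then (3.2) holds. As $L_\omega^*$ is injective on $\operatorname{ran}L_\omega$, we obtain $\sum_es_eu_e=\Pi(u^s-u^{-s})/2$ for every $s\in\Sigma_J$. Since $\Phi\circ\Pi\le\Phi$, (3.1) gives the bound. ∎

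**Theorem 3.5.** *Suppose that $E$ is 3-independent. Then:*

1. *$\mathcal E_k(f)=(\gamma/2)\inf\max_\Sigma Q$, where the infimum is over all $k$-splittings of $(a_e)_{e\in E}$.*
2. *Let $W$ range over the nonzero subspaces of dimension at most $k$ spanned by some of the $a_e$. Then*

$$\mathcal E_k(f)=\frac\gamma2\inf\max_{s\in\Sigma}\Bigg(\sum_W\Big\|(A_W^{1/2})^\dagger\sum_ew_{W,e}s_ea_e\Big\|^2-\Big\|\sum_es_ea_e\Big\|^2\Bigg).\tag{3.4}$$

*The infimum in (3.4) is over the positive semidefinite operators $A_W$ and the numbers $w_{W,e}\ge0$ such that*

$$\sum_WA_W\preceq\mathrm{Id},\qquad\sum_Ww_{W,e}=1,\qquad w_{W,e}a_e\in\operatorname{ran}A_W\subset W.$$

*This is a convex program.*

*Proof.* (1): Apply Proposition 3.4 with $J=E$.

(2): For $\xi\in\operatorname{ran}A$,

$$\|(A^{1/2})^\dagger\xi\|^2=\sup_y\big(2\langle\xi\mid y\rangle-\langle y\mid Ay\rangle\big),$$

which shows convexity. A feasible point defines a $k$-splitting with the same cost, by $L_W=A_W^{1/2}$ and $u_e(W)=w_{W,e}(A_W^{1/2})^\dagger a_e$.

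Conversely, take a $k$-splitting. Let $R_\omega$ be the projector onto $\operatorname{span}\{u_e(\omega)\}_e$ and set $A_\omega=L_\omega^*R_\omega L_\omega$. The range of $A_\omega$ is the space in (3.3). Define $A_W$ and $w_{W,e}$ by integrating $A_\omega$ and $w_e$ over $\Omega_W=\{\omega\mid\operatorname{ran}A_\omega=W\}$. This point is feasible. For $u=\sum_es_eu_e$ and $y\in\mathcal H$,

$$2\langle L_\omega^*u(\omega)\mid y\rangle-\langle y\mid A_\omega y\rangle\le\|u(\omega)\|^2.$$

Integrate over $\Omega_W$, maximize over $y$, and sum over $W$. The expression in parentheses in (3.4) is then seen to be at most $Q(s)$. ∎

**Corollary 3.6.** *Suppose that $E$ is 3-independent, and let $\mathsf G$ be the Gram matrix of $(a_e)_{e\in E}$. Then*

$$\mathcal E_1(f)=\frac\gamma2\Big(\min\Big\{\sum_e\rho_e\ \Big|\ \operatorname{Diag}(\rho)\succeq\mathsf G\Big\}-\min_{s\in\Sigma}\langle s\mid\mathsf Gs\rangle\Big).$$

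*If $\rho$ is a minimizer, the least error is attained by a function $F$ with*

$$\operatorname{prox}_{\gamma F}x=x-\sum_e\operatorname{proj}_{[-\gamma,\gamma]}\big(\langle a_e\mid x\rangle/\rho_e\big)a_e.$$

*Proof.* In (3.4), the subspaces are the lines $\mathbb Ra_e$, and the operators have the form $\langle a_e\mid\cdot\rangle a_e/\rho_e$ with $\rho_e>0$. Their sum is at most $\mathrm{Id}$ exactly when $\mathsf G\preceq\operatorname{Diag}(\rho)$. The sum over $W$ in (3.4) equals $\sum_e\rho_e$. The last claim follows from (1.2) and the construction in Proposition 3.4(1). ∎

### 3.3 A lower bound for the cost

The next inequality involves the weights $w_e$ but not the operator $L$. It will be used to bound the cost by an imaginary part, a device familiar from uncertainty relations for joint measurements [11].

**Lemma 3.7.** *Consider a $k$-splitting and let $s\in\mathbb C^E$. Set $y=\sum_es_ea_e$ and $\kappa_e=s_e\langle a_e\mid y\rangle$. Then, for every measurable $\phi\colon\Omega\to\mathbb R$,*

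$$Q(s)\ge2\operatorname{Re}\int_\Omega\big(\exp(-\mathrm i\phi)-1\big)\sum_e\kappa_ew_e\,d\mu.$$

*Proof.* Set $u=\sum_es_eu_e$. Since $\|L\|\le1$, (3.2) gives

$$0\le\|u-\exp(\mathrm i\phi)Ly\|^2\le\|u\|^2+\|y\|^2-2\operatorname{Re}\int_\Omega\exp(-\mathrm i\phi)\sum_e\kappa_ew_e\,d\mu.$$

Now use $Q(s)=\|u\|^2-\|y\|^2$ and $\int\sum_e\kappa_ew_e\,d\mu=\|y\|^2$. ∎

## 4 Total variation

### 4.1 Graphs of bounded degree

Let $G=(V,E)$ be a finite simple graph with at least one edge and degrees at most $\Delta$. Orient its edges and give them weights $c_e>0$. Take $\mathcal H=\mathbb R^V$ and $a_e=c_e(\mathbf 1_{e^+}-\mathbf 1_{e^-})$, so that (2.1) is the total variation of $G$. Every matching is a 3-independent flat, and $E$ is 3-independent exactly when $G$ has no triangle. Sums over $e\sim e'$ run over unordered pairs of distinct edges with a common vertex.

**Lemma 4.1.** *For every $k$-splitting and every pair $e\sim e'$,*

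$$\int_\Omega(\sqrt{w_e}-\sqrt{w_{e'}})^2\,d\mu\le\frac52\Big(\frac{Q(\mathbf 1_e)}{c_e^2}+\frac{Q(\mathbf 1_{e'})}{c_{e'}^2}\Big).$$

*Proof.* Take $s=\mathbf 1_e/c_e+\mathrm i\mathbf 1_{e'}/c_{e'}$ in Lemma 3.7. Then $Q(s)$ is the sum in parentheses, and $\{\kappa_e,\kappa_{e'}\}=\{2+\mathrm i,2-\mathrm i\}$. Set $S=w_e+w_{e'}$ and $D=w_e-w_{e'}$. The best choice of $\phi$ yields

$$Q(s)\ge2\int\big(\sqrt{4S^2+D^2}-2S\big)\,d\mu.$$

Where $S>0$, the integrand is at least $D^2/(5S)\ge(\sqrt{w_e}-\sqrt{w_{e'}})^2/5$. ∎

Our upper bounds use overlapping windows, as in the IMS localization formula [9] and in domain decomposition for total variation [5].

**Lemma 4.2.** *Let $(w_\tau)_\tau$ be finitely many nonnegative functions on $E$ with sum $1$. Suppose that $\{a_e\mid w_\tau(e)>0\}$ has rank at most $k$ for each $\tau$. Let $m_\tau(v)$ be the mean of $w_\tau$ over the edges at $v$, or $0$ if $v$ is isolated. Then there exists a $k$-splitting such that, for real $s$,*

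$$Q(s)=\sum_{v,\tau}q_{v,\tau}(s),\qquad q_{v,\tau}(s)=\frac1{m_\tau(v)}\Big(\sum_{e\ni v}s_ea_e(v)\big(w_\tau(e)-m_\tau(v)\big)\Big)^2,\tag{4.1}$$

*with the convention $0/0=0$. For $s\in[-1,1]^E$,*

$$q_{v,\tau}(s)\le2\Delta\big(\max_ec_e^2\big)\sum_{e\sim e',\ v\in e\cap e'}\big(\sqrt{w_\tau(e)}-\sqrt{w_\tau(e')}\big)^2.\tag{4.2}$$

*Proof.* Set $u_e(\tau)=w_\tau(e)a_e/\sqrt{m_\tau}\in\mathbb R^V$. For each $\tau$, these vectors span a space of dimension at most $k$. Let $L_\tau x$ be the projection of $\sqrt{m_\tau}\,x$ onto it. Then $\|L\|\le1$ and (3.2) holds. Formula (4.1) follows by expanding the square, because $\sum_\tau m_\tau(v)=1$ at nonisolated vertices.

By the Cauchy–Schwarz inequality, the square in (4.1) is at most $\max_ec_e^2$ times

$$\deg v\sum_{e\ni v}(w_\tau(e)-m_\tau(v))^2=\sum_{e\sim e',\ v\in e\cap e'}(w_\tau(e)-w_\tau(e'))^2.$$

Since $(\sqrt{w_\tau(e)}+\sqrt{w_\tau(e')})^2\le2\Delta m_\tau(v)$, we obtain (4.2). ∎

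Define

$$\Lambda_k(G)=\inf\sum_\tau\sum_{e\sim e'}\big(\sqrt{w_\tau(e)}-\sqrt{w_\tau(e')}\big)^2.$$

The infimum is over finite partitions of unity on $E$ in which each $w_\tau$ is supported in a connected subgraph with at most $k+1$ vertices. Let $h_k(G)$ be the least number of edges whose removal leaves components with at most $k+1$ vertices.

**Theorem 4.3.** *Let $f$ be the total variation of $G$ with unit weights. Then:*

1. $\dfrac{\gamma\Lambda_k(G)}{10\Delta^2}\le\mathcal E_k(f)\le\gamma\Delta\Lambda_k(G)$.
2. $\dfrac{\gamma h_k(G)^2}{40\Delta^3|E|}\le\mathcal E_k(f)\le4\gamma\Delta^2h_k(G)$.

*Proof.* (1): The upper bound follows from Lemma 4.2 and Proposition 3.4(1).

Now let $F$ have block size $k$ and satisfy $0\le f-F\le\varepsilon$. By Vizing's theorem, $E$ is a disjoint union of at most $\Delta+1$ matchings. Apply Proposition 3.4(2) to each matching $J$, and average over $\Sigma_J=\{-1,1\}^J$. Since all these splittings use the same $L$, they form a $k$-splitting of $(a_e)_{e\in E}$ with $\sum_eQ(\mathbf 1_e)\le2(\Delta+1)\varepsilon/\gamma$. Each edge meets at most $2(\Delta-1)$ others, so Lemma 4.1 gives

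$$\sum_{e\sim e'}\int(\sqrt{w_e}-\sqrt{w_{e'}})^2\,d\mu\le10\Delta^2\varepsilon/\gamma.$$

By (3.3), for almost every $\omega$, the components of $\{e\mid w_e(\omega)>0\}$ have at most $k+1$ vertices. For a connected edge set $C$, let $\Omega_C$ be the set of $\omega$ for which $C$ is such a component. Set $\tilde w_C(e)=1_C(e)\int_{\Omega_C}w_e\,d\mu$. These functions form an admissible partition of unity.

Fix $e\sim e'$. The sets $\Omega_C$ with $C\cap\{e,e'\}\neq\varnothing$ are disjoint, and on each of them an edge of the pair that is not in $C$ has weight zero. The triangle inequality in $L^2(\Omega_C)$ therefore yields

$$\sum_C\big(\sqrt{\tilde w_C(e)}-\sqrt{\tilde w_C(e')}\big)^2\le\int(\sqrt{w_e}-\sqrt{w_{e'}})^2\,d\mu.$$

Hence $\Lambda_k(G)\le10\Delta^2\varepsilon/\gamma$.

(2): Remove $h_k(G)$ edges optimally. Use as windows the indicators of the edge sets of the components and of the single removed edges. This gives $\Lambda_k(G)\le4\Delta h_k(G)$.

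For the other direction, round an admissible partition as in [14]. Draw independent pairs $(\tau,t)$, with $\tau$ uniform and $t$ uniform in $[0,1]$. Label $e$ with the first $\tau$ for which $t<w_\tau(e)$. Two edges receive different labels with probability at most

$$\sum_\tau|w_\tau(e)-w_\tau(e')|\le2\Big(\sum_\tau\big(\sqrt{w_\tau(e)}-\sqrt{w_\tau(e')}\big)^2\Big)^{1/2}.$$

Remove one edge from each pair $e\sim e'$ with different labels. The edges of a remaining component have a common label, so the component has at most $k+1$ vertices. There are at most $\Delta|E|$ pairs, whence $h_k(G)\le2\sqrt{\Delta|E|\Lambda_k(G)}$. Now apply (1). ∎

A family of graphs of bounded degree is *hyperfinite* [10] if $\sup_Gh_k(G)/|V|\to0$ as $k\to\infty$.

**Corollary 4.4.** *Consider graphs with degrees at most $\Delta$ and unit weights. Then:*

1. *A family of them satisfies $\sup_G\mathcal E_k(f)/|V|\to0$ as $k\to\infty$ if and only if it is hyperfinite.*
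2. *Suppose that at least $\eta|S|$ edges leave every $S\subset V$ with $|S|\le|V|/2$, where $\eta>0$. If $k+1\le|V|/2$, then*

$$\frac{\gamma\eta^2|V|}{80\Delta^4}\le\mathcal E_k(f)\le\mathcal E_1(f)\le2\gamma\Delta^3|V|.$$

*Proof.* Use Theorem 4.3(2) and $h_k(G)\le|E|\le\Delta|V|/2$. In (2), we also have $h_k(G)\ge\eta|V|/2$. ∎

**Example 4.5.** Let $G$ be bipartite with unit weights, and orient all edges from one class to the other. Then $\mathsf G$ has nonnegative entries and row sums $\rho_e=\deg e^++\deg e^-$. Diagonal dominance gives $\operatorname{Diag}(\rho)\succeq\mathsf G$. Testing on the constant vector shows that $\rho$ is a minimizer in Corollary 3.6.

On the nearest-neighbor grid $(\mathbb Z/n\mathbb Z)^d$ with even $n\ge4$, we get $\rho_e=4d$. The resulting proximity operator is the anisotropic Haar shrinkage of [4, 13]. No other choice of frame and of scalar proximity operators has a smaller error.

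### 4.2 Comparison with proximal expectations

Call a cocomposition of block size $k$ *orthogonal* if it has the following form. The space $\Omega=\Omega_0\times\{1,\dots,m\}$ carries the product of a probability measure $\mathsf P$ and counting measure. For each $\omega_0\in\Omega_0$, the operators $L_{\omega_0,i}^*L_{\omega_0,i}$ are orthogonal projectors with sum $\mathrm{Id}$. This covers the proximal averages [1] and proximal expectations [3, 7] of functions that separate along measurably chosen orthogonal blocks of dimension at most $k$.

**Proposition 4.6.** *Let $f$ be the total variation of $G$ with unit weights. If $F$ is an orthogonal cocomposition of block size $k$ and $0\le f-F\le\varepsilon$, then $\varepsilon\ge\gamma h_k(G)/(\Delta+1)$.*

*Proof.* Take the splitting from the proof of Theorem 4.3(1). If $w_e(\omega_0,i)>0$, then $a_e$ lies in the $i$th block, and this happens for at most one $i$. Set $W_e=\sum_iw_e(\cdot,i)$, which has mean $1$. Since $\|L_\omega\|\le1$ and $\|a_e\|^2=2$,

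$$Q(\mathbf 1_e)\ge2\int W_e^2\,d\mathsf P-2=2\int(W_e-1)^2\,d\mathsf P\ge2\,\mathsf P(W_e=0).$$

Edges with a common vertex have nonorthogonal vectors. Hence each component of $\{e\mid W_e(\omega_0)>0\}$ lies in one block and has at most $k+1$ vertices. Therefore $2h_k(G)\le\sum_eQ(\mathbf 1_e)\le2(\Delta+1)\varepsilon/\gamma$. ∎

On the nearest-neighbor periodic grid with $N$ vertices, the edge-isoperimetric inequality [2] gives $h_k(G)\ge c_dNk^{-1/d}$ for $k+1\le N/2$, with $c_d>0$. The next theorem shows that general linear operators double this exponent.

### 4.3 Asymptotic properties on grids

**Assumption 4.7.** The vectors $t_1,\dots,t_p$ generate the group $\mathbb Z^d$. The $2p$ vectors $\pm t_l$ are distinct, and no three of them, repetitions allowed, add up to $0$. The weights $c_1,\dots,c_p$ are positive. Set $V=(\mathbb Z/n\mathbb Z)^d$, $N=n^d$, and

$$f_n(x)=\sum_{v\in V}\sum_{l=1}^pc_l\,|x(v+t_l)-x(v)|,\qquad K=\sum_{l=1}^pc_l[-t_l,t_l].$$

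Finally, $\mathcal L$ is the Löwner ellipsoid of $K$, the centered ellipsoid of least volume containing $K$.

**Theorem 4.8.** *Suppose that Assumption 4.7 holds with a fixed stencil and fixed weights. Then, as $k\to\infty$ and $k/N\to0$,*

$$\mathcal E_k(f_n)=\big(1+o(1)\big)\,\frac{2j_d^2}{d}\,\gamma N\Big(\frac{\operatorname{vol}\mathcal L}{k}\Big)^{2/d}.$$

*Proof.* Set $r=k^{1/d}$ and $\lambda=j_d^2(\operatorname{vol}\mathcal L)^{2/d}$. Index the edges by $(v,l)$, with $a_{v,l}=c_l(\mathbf 1_{v+t_l}-\mathbf 1_v)$. For large $n$, the graph is simple and has no triangle. By Theorem 3.5(1), we must show that

$$\inf\max_\Sigma Q=\big(4\lambda/d+o(1)\big)N/r^2.$$

The letter $C$ denotes constants that depend only on the stencil and the weights.

*Step 1: the upper bound.* Write $\mathcal L=\mathcal L_P$. Let $\chi\ge0$ be the extremal function in Lemma 2.3(1) for $\nu=1$, with $\int\chi^2=1$. It is Lipschitzian, smooth inside its support, and radial in the variable $P^{-1/2}z$. Hence $\int\nabla\chi\nabla\chi^\top=(\lambda/d)P^{-1}$, and

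$$(\forall\sigma\in K)\qquad\int\langle\sigma\mid\nabla\chi\rangle^2\le\lambda/d.\tag{4.3}$$

Choose $r'=r-C$ so that the edges meeting the support of $\chi(\cdot/r')$ cover at most $k$ vertices. Let $\vartheta$ be the probability vector on $\mathbb Z^d$ proportional to $\chi(\cdot/r')^2$. Since $r=o(n)$, we may regard it as a vector on $V$. Apply Lemma 4.2 to

$$w_\tau(e)=\tfrac12\big(\vartheta(e^+-\tau)+\vartheta(e^--\tau)\big),\qquad\tau\in V.$$

Fix $s\in[-1,1]^E$ and $v\in V$. For the edge $e$ joining $v$ and $v\pm t_l$, write $s_ea_e(v)=c_l\eta_l^\pm$. Set $\sigma=\frac12\sum_lc_l(\eta_l^+-\eta_l^-)t_l\in K$ and $z=(v-\tau)/r'$. Uniformly for $z$ in a compact subset of $\{\chi>0\}$,

$$w_\tau(e)-m_\tau(v)=r^{-d-1}\big(\pm\chi(z)\langle t_l\mid\nabla\chi(z)\rangle+o(1)\big),\qquad m_\tau(v)=r^{-d}\big(\chi(z)^2+o(1)\big).$$

There, $q_{v,\tau}(s)=r^{-d-2}(4\langle\sigma\mid\nabla\chi(z)\rangle^2+o(1))$. For all $\tau$, (4.2) and the Lipschitz continuity of $\chi$ give $q_{v,\tau}(s)\le Cr^{-d-2}$, which controls the terms near the boundary of the support. Summing over $\tau$ and using (4.3), we obtain $\sum_\tau q_{v,\tau}(s)\le(4\lambda/d+o(1))/r^2$, uniformly in $v$ and $s$. This proves the upper bound.

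*Step 2: a priori estimates.* For the lower bound, consider a sequence of pairs $(k,n)$ and of $k$-splittings for which

$$q=\frac{r^2}N\max_\Sigma Q$$

converges to some $q_\infty\le4\lambda/d$. We must show that $q_\infty=4\lambda/d$.

Let $B_1,\dots,B_m$ be disjoint subsets of $V$. Let $s^i$ be the sign vector, on the edges inside $B_i$, of a function with no ties along these edges, and extend it by zero. Then

$$\sum_iQ(s^i)\le qN/r^2.\tag{4.4}$$

To see this, take a function that is constant on each $B_i$ and otherwise has distinct values. Small perturbations of it show that $s^0+\sum_i\pm s^i\in\Sigma$ for a fixed $s^0$ and all choices of signs. Averaging over the signs gives (4.4).

Applied to matchings, (4.4) gives

$$\sum_eQ(\mathbf 1_e)\le CN/r^2.\tag{4.5}$$

Set $m_\omega(v)=w_{v,1}(\omega)$, so that $\int\|m_\omega\|_1\,d\mu=N$. Let $\operatorname{var}m$ be the sum of $|m(v)-m(v')|$ over nearest neighbors in $V$. The edge $(v,l)$ meets both $(v,1)$ and $(v+t_l,1)$, and the $t_l$ generate $\mathbb Z^d$. Hence Lemma 4.1, (4.5), and the Cauchy–Schwarz inequality yield

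$$\int\sum_{v,l}\big(\sqrt{w_{v,l}}-\sqrt{m_\omega(v)}\big)^2d\mu\le\frac{CN}{r^2},\qquad\int\Big(\sum_{v,l}|w_{v,l}-m_\omega(v)|+\operatorname{var}m_\omega\Big)d\mu\le\frac{CN}r.\tag{4.6}$$

The edges $(v,1)$ form disjoint cycles of length at least $n/C$. By (3.3), the support of $m_\omega$ therefore has at most $(1+o(1))k$ points.

*Step 3: Fisher information.* Set $M=r^{3/4}$ and $\mathbb T=\mathbb R^d/n\mathbb Z^d$. Let $\rho$ be the periodization of the probability density proportional to $\exp(-\sqrt{1+\|z\|^2/M^2})$. It is even and satisfies $\|\nabla^i\rho\|\le CM^{-i}\rho$ for $i=1,2$. Define

$$U_\omega=\sum_vm_\omega(v)\rho(\cdot-v),\qquad\mathcal I=\frac{r^2}N\int_\Omega\int_{\mathbb T}\frac{\nabla U_\omega\nabla U_\omega^\top}{U_\omega}\,dz\,d\mu,$$

where points with $m_\omega=0$ contribute nothing. We claim that, for each fixed positive definite $P$,

$$\operatorname{tr}(P\mathcal I)\ge4\lambda_P-o(1).\tag{4.7}$$

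Call $\omega$ *good* if $\operatorname{var}m_\omega\le r^{-7/8}\|m_\omega\|_1$. By (4.6), the other points contribute at most $CNr^{-1/8}$ to $\int\|m_\omega\|_1\,d\mu$.

Take a good point with $m_\omega\ne0$, drop the index $\omega$, and normalize $\|m\|_1=1$. Extend $m$ to a function $\bar m$ that is constant on the unit cubes centered at the vertices. Its support $S$ has measure at most $(1+o(1))k$. Comparing both $U$ and $\bar m$ with $\rho*\bar m$ gives

$$\int_{\mathbb T\setminus S}U\le\|U-\bar m\|_1\le C/M+CM\operatorname{var}m\le\delta,\qquad\text{where }\delta=Cr^{-1/8}.$$

Set $\ell_0=(\sqrt\delta/k)^{1/2}$. The set $\{\sqrt U>\ell_0\}$ has measure at most $|S|+k\sqrt\delta\le(1+o(1))k$. Moreover, $\int\min\{U,\ell_0^2\}\le\ell_0^2|S|+\delta=o(1)$. Thus $(\sqrt U-\ell_0)_+$ has $L^2$ norm $1-o(1)$. Since $n^{-2}=o(r^{-2})$, Lemma 2.3(2) applied to this function yields

$$\int_{\mathbb T}\frac{\langle\nabla U\mid P\nabla U\rangle}U=4\int_{\mathbb T}\langle\nabla\sqrt U\mid P\nabla\sqrt U\rangle\ge\frac{4\lambda_P-o(1)}{r^2}.$$

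The estimate is uniform over good points. Undoing the normalization and integrating proves (4.7).

*Step 4: test vectors.* A *test vector* is a finitely supported complex family $s=(s_{h,l})$ on $\mathbb Z^d\times\{1,\dots,p\}$ that does not depend on $(k,n)$. For large $n$, let $s^\tau$ be its translate by $\tau$ on the torus, and set

$$\bar Q(s)=\frac{r^2}N\sum_{\tau\in V}Q(s^\tau).$$

By (4.5), $\bar Q(s)$ is bounded along the sequence. Define $y$ and $\kappa$ as in Lemma 3.7, suppose that $y\neq0$, and set

$$\alpha_l=\frac{\operatorname{Im}\sum_h\kappa_{h,l}}{\|y\|},\qquad\alpha=\sum_l|\alpha_l|,\qquad b=\frac{\operatorname{Im}\sum_{h,l}\kappa_{h,l}\,h}{\|y\|}\in\mathbb R^d.$$

We claim that

$$\bar Q(s)\ge(1-4\alpha)\langle b\mid\mathcal Ib\rangle-C\alpha-o(1).\tag{4.8}$$

In this step, $O(\cdot)$ and $o(\cdot)$ may depend on $s$, while $C$ does not.

Set $\psi_\omega=\rho*(\langle b\mid\nabla U_\omega\rangle/U_\omega)$, or $\psi_\omega=0$ if $m_\omega=0$. Then $\|\nabla^i\psi_\omega\|_\infty=O(M^{-1-i})$ for $i=0,1,2$, uniformly in $\omega$. Apply Lemma 3.7 to $s^\tau$ with $\phi(\omega)=\psi_\omega(\tau)/\|y\|$. Summing over $\tau$ gives

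$$\sum_\tau Q(s^\tau)\ge2\int\sum_{v,l}w_{v,l}\operatorname{Re}\sum_h\kappa_{h,l}\Big(\exp\big(-\mathrm i\psi_\omega(v-h)/\|y\|\big)-1\Big)d\mu.$$

By Taylor's formula, the last factor equals

$$-\frac{\mathrm i\psi_\omega(v)}{\|y\|}+\frac{\mathrm i\langle h\mid\nabla\psi_\omega(v)\rangle}{\|y\|}-\frac{\psi_\omega(v)^2}{2\|y\|^2}+O(M^{-3}).$$

The remainder contributes $O(NM^{-3})$. In the second and third terms, replacing $w_{v,l}$ by $m_\omega(v)$ costs $O(NM^{-2}/r)$, by (4.6). Both errors are $o(N/r^2)$. Since $\sum_{h,l}\kappa_{h,l}=\|y\|^2$, we have $\sum_l\alpha_l=0$. Therefore

$$\bar Q(s)\ge\frac{r^2}N\int\sum_v\Big(-2m_\omega\langle b\mid\nabla\psi_\omega\rangle-m_\omega\psi_\omega^2+2\sum_l\alpha_l(w_{v,l}-m_\omega)\psi_\omega\Big)d\mu-o(1),\tag{4.9}$$

where $m_\omega$, $\psi_\omega$, and $\nabla\psi_\omega$ are evaluated at $v$. Integration by parts and Jensen's inequality give, respectively,

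$$-\sum_vm_\omega\langle b\mid\nabla\psi_\omega\rangle=\int_{\mathbb T}\frac{\langle b\mid\nabla U_\omega\rangle^2}{U_\omega},\qquad\sum_vm_\omega\psi_\omega^2\le\int_{\mathbb T}\frac{\langle b\mid\nabla U_\omega\rangle^2}{U_\omega}.$$

So the first two terms in (4.9) contribute at least $\langle b\mid\mathcal Ib\rangle$. For the third, use

$$2|w-m|\,|\psi|\le(\sqrt w-\sqrt m)^2+(4m+2|w-m|)\psi^2.$$

By (4.6), its contribution is at least $-C\alpha-4\alpha\langle b\mid\mathcal Ib\rangle-o(1)$. This proves (4.8).

*Step 5: wave packets.* For $\varpi\in\mathbb C^p$, $\theta\in\mathbb R^d$, and an integer $R\ge1$, let $s[\varpi,\theta,R]$ be the test vector with entries $R^{-d/2}\varpi_l\exp(\mathrm i\langle\theta\mid h\rangle)$ for $h\in\{0,\dots,R-1\}^d$. Set

$$Y_l=c_l\varpi_l\big(\exp(-\mathrm i\langle\theta\mid t_l\rangle)-1\big),\qquad Y=\sum_lY_l.$$

As $R\to\infty$, the associated vector $y$ differs by $o(1)$ in $\ell^2$ from the restriction of $R^{-d/2}Y\exp(\mathrm i\langle\theta\mid\cdot\rangle)$ to the same cube. For every test vector, summation by parts gives

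$$\sum_{h,l}\kappa_{h,l}\,h=\sum_v|y(v)|^2\,v-\sum_{h,l}c_ls_{h,l}\overline{y(h+t_l)}\,t_l,$$

and the first sum on the right is real. Hence, if $Y\ne0$, then as $R\to\infty$,

$$\alpha_l\to\frac{\operatorname{Im}(Y_l\overline Y)}{|Y|},\qquad b\to-\operatorname{Im}\Big(\frac{\overline Y}{|Y|}\sum_lc_l\varpi_l\exp(-\mathrm i\langle\theta\mid t_l\rangle)\,t_l\Big).$$

Let $\sigma$ be a vertex of $K$. Then $\sigma=\sum_lc_l\eta_lt_l$, where $\eta_l=\operatorname{sign}\langle\nu\mid t_l\rangle\in\{-1,1\}$ for some $\nu\in\mathbb R^d$. Take $\xi\in\mathbb R^d$ with $\langle\xi\mid\sigma\rangle\ne0$ and a sequence $\varpi^\ell\to\eta$. For the packets $s[\varpi^\ell,\xi/\ell,R]$, we have $Y_l\to0$ and $\ell Y\to-\mathrm i\langle\xi\mid\sigma\rangle$ as $\ell\to\infty$. Consequently,

$$\lim_{\ell\to\infty}\lim_{R\to\infty}\alpha=0,\qquad\lim_{\ell\to\infty}\lim_{R\to\infty}b\in\{\sigma,-\sigma\}.\tag{4.10}$$

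The vertices of $K$ span $\mathbb R^d$. So there are $d$ test vectors with $\alpha<1/8$ whose vectors $b$ form a basis, and (4.8) shows that $\mathcal I$ is bounded. Pass to a subsequence along which $\mathcal I$ and all coefficients of the form $\bar Q$ converge, and keep the same names for the limits. Then (4.7) and (4.8) hold without the terms $o(1)$, and $\bar Q$ is a nonnegative translation-invariant Hermitian form on test vectors. Set

$$\Theta(\varpi,\theta)=\liminf_{R\to\infty}\bar Q(s[\varpi,\theta,R]).$$

Then $\Theta(z\varpi,\theta)=|z|^2\Theta(\varpi,\theta)$ for nonzero $z\in\mathbb C$. By (4.8) and (4.10),

$$\liminf_{\ell\to\infty}\Theta(\varpi^\ell,\xi/\ell)\ge\langle\sigma\mid\mathcal I\sigma\rangle.\tag{4.11}$$

*Step 6: conclusion.* Let $B=\{0,\dots,\ell-1\}^d$. Let $s^B_{h,l}=\eta_l$ if both $h$ and $h+t_l$ lie in $B$, and $s^B_{h,l}=0$ otherwise. This is the sign vector of $\langle\nu\mid\cdot\rangle$ inside $B$. Apply (4.4) to $\lfloor n/\ell\rfloor^d$ disjoint translates of $B$, average over all translations of this packing, and pass to the limit. We obtain

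$$\ell^{-d}\bar Q(s^B)\le q_\infty.\tag{4.12}$$

Set $\hat s^B_l(\theta)=\sum_hs^B_{h,l}\exp(-\mathrm i\langle\theta\mid h\rangle)$, and write $\bar Q(s)=\sum\Gamma_{ll'}(h-h')s_{h,l}\overline{s_{h',l'}}$. Orthogonality of exponentials gives

$$\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\bar Q\big(s[\hat s^B(\theta),\theta,R]\big)\,d\theta=\sum\Gamma_{ll'}(h-h')\,s^B_{h,l}s^B_{h',l'}\prod_{i=1}^d\Big(1-\frac{|h_i-h_i'|}R\Big)_+.$$

The right side is a finite sum that tends to $\bar Q(s^B)$ as $R\to\infty$. Fatou's lemma, (4.12), and the substitution $\theta=\xi/\ell$ yield

$$q_\infty\ge\frac1{(2\pi)^d}\int_{[-\pi\ell,\pi\ell]^d}\Theta\big(\ell^{-d}\hat s^B(\xi/\ell),\xi/\ell\big)\,d\xi.$$

As $\ell\to\infty$, we have $\ell^{-d}\hat s^B(\xi/\ell)\to H(\xi)\eta$, where $H$ is the Fourier transform of the indicator of $[0,1]^d$. For almost every $\xi$, both $H(\xi)$ and $\langle\xi\mid\sigma\rangle$ are nonzero. By (4.11), Fatou's lemma, and Plancherel's theorem,

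$$q_\infty\ge\frac{\langle\sigma\mid\mathcal I\sigma\rangle}{(2\pi)^d}\int_{\mathbb R^d}|H|^2=\langle\sigma\mid\mathcal I\sigma\rangle.$$

This holds at every vertex of $K$, and hence on all of $K$ by convexity.

Finally, let $\delta>0$, $C_0=\max_{z\in K}\|z\|^2$, and $P=(q_\infty+\delta C_0)(\mathcal I+\delta\,\mathrm{Id})^{-1}$. Then $K\subset\mathcal L_P$, so $\lambda\le\lambda_P$. By (4.7),

$$4\lambda\le\operatorname{tr}(P\mathcal I)\le d(q_\infty+\delta C_0).$$

Letting $\delta\downarrow0$ gives $q_\infty\ge4\lambda/d$. ∎

**Example 4.9.** For the nearest-neighbor stencil with unit weights, $K=[-1,1]^d$ and $\mathcal L$ is the ball of radius $\sqrt d$. In the regime of Theorem 4.8,

$$\mathcal E_k(f_n)\sim\frac{2\pi^2\gamma N}{k^2}\quad(d=1),\qquad\mathcal E_k(f_n)\sim\frac{2\pi j_2^2\gamma N}{k}\quad(d=2),$$

where $2\pi j_2^2\approx36.34$. Although the regularizer is anisotropic, squared Bessel windows on round patches are asymptotically optimal.

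**Remark 4.10.** The upper bounds in Theorems 4.3 and 4.8 also hold for $\sum_e\varphi_e(\langle a_e\mid\cdot\rangle)$, where the $\varphi_e\colon\mathbb R\to\mathbb R$ are convex and 1-Lipschitzian. Indeed, our estimates of $Q$ are valid on $[-1,1]^E$, and (1.3) applies to

$$g_\tau=\sum_{e:\,w_\tau(e)>0}w_\tau(e)\,\varphi_e\big(\langle u_e(\tau)\mid\cdot\rangle/w_\tau(e)\big).$$

The two theorems therefore also describe the worst case over this class of penalties.

**Remark 4.11.** As in [7, Proposition 3.24(i)], the error is measured in function values over the whole space. We do not prove lower bounds on bounded sets or for the distance between proximity operators. Theorem 4.8 does not cover isotropic total variation or stencils with triangles.
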